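# A square-root law for controlling portfolio skewness and kurtosis with mean–variance scenarios

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The market has $n$ assets, and its portfolios have bounded kurtosis and Sharpe ratios.
- Under a variance cap, $\exp(n^{1/2+o(1)})$ mean–variance scenarios determine the third and fourth moments of every portfolio to any fixed accuracy.
- For scenarios near the nominal model and a fixed weight on their scores, the exponent $1/2$ is optimal.
- Under a variance cap and linear equality constraints, the four-moment problem has a randomized global approximation algorithm running in time $\exp(n^{1/2+o(1)})$.

**Abstract**

Kim, Fabozzi, Cheridito and Fox (2014) proposed controlling skewness and kurtosis through finitely many mean–variance scenarios. We ask how many scenarios are needed to do so for all portfolios at once. Consider $n$ assets whose portfolios have bounded kurtosis and Sharpe ratios, and fix an accuracy and a variance cap. Every Lipschitz criterion in the first four moments is then uniformly approximated by a maximum of worst-case mean–variance scores, with $\exp(n^{1/2+o(1)})$ terms in all. The scenarios lie near the nominal model, and their scores receive a weight independent of $n$. Under these restrictions some markets require $\exp(c\sqrt n)$ scenarios, and a single worst-case criterion can require $\exp(cn)$. For linear equality constraints, with short sales allowed, the construction also gives a randomized algorithm that approximates the whole attainable set of four moments in time $\exp(n^{1/2+o(1)})$.

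*JEL classification:* G11, C61, C63

*Keywords:* Portfolio selection; Robust portfolio; Higher moments; Nonconvex optimization

## 1. Introduction

Mean and variance do not tell an investor which tail of a return is longer, or how heavy the tails are. Let $r\in\mathbb R^n$ be a vector of excess returns with mean $\mu$ and positive definite covariance matrix $\Sigma$. Let $m(w)=(m_1,m_2,m_3,m_4)(w)$ collect the mean and the second, third and fourth central moments of $w'r$. The usual four-moment model is

$$\max_w\; m_1(w)-\beta_2m_2(w)+\beta_3m_3(w)-\beta_4m_4(w). \tag{1}$$

Its objective is not concave in general. Kim et al. (2014) proposed replacing it with the worst-case problem

$$\max_w\;\min_{i\le I}\;\mu_i'w-\beta\, w'\Sigma_iw, \tag{2}$$

whose scenarios $(\mu_i,\Sigma_i)$ are the sample moments of batches of returns. They argued that (2) tends to rank two given portfolios of equal mean and variance by their skewness and kurtosis.

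An optimizer, however, compares all portfolios. How many scenarios does it take to carry the skewness and kurtosis of every portfolio, and can such scenarios make (1) cheaper to solve globally? At fixed accuracy, a grid search over the portfolios of bounded variance has size $\exp(O(n))$.

We show that the right exponent for the number of scenarios is $\sqrt n$. Our only assumption on the distribution is that, for some $K\ge1$,

$$\mathbb E(w'r)^4\le K^4(w'\Sigma w)^2\quad\text{for all }w\in\mathbb R^n. \tag{3}$$

This amounts to a bound on the kurtosis and the Sharpe ratio of every portfolio. Moments above the fourth may be infinite, and the distribution may be an empirical one. We normalize the variance cap and $\beta$ to one. A scenario is *admissible* if

$$(\mu_i-\mu)'\Sigma^{-1}(\mu_i-\mu)\le1,\qquad \tfrac12\Sigma\preceq\Sigma_i\preceq\tfrac32\Sigma .$$

Its *score* is its mean–variance utility in excess of the nominal utility:

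$$g_i(w)=(\mu_i'w-w'\Sigma_iw)-(\mu'w-w'\Sigma w).$$

Fix $K$ and an accuracy $\varepsilon$. We prove three results.

1. On $\{w'\Sigma w\le1\}$, every 1-Lipschitz function of $m(w)$ is within $\varepsilon$ of
$$\max_{j\le J}\,\min_{i\le I}\,\{c_{ij}+\lambda g_i(w)\}, \tag{4}$$
where the scenarios are admissible, $I,J\le\exp(n^{1/2+o(1)})$, and $\lambda$ does not depend on $n$ (Theorem 2.4).
2. Under linear equality constraints, such a function can be maximized to within $\varepsilon$ by a randomized algorithm in time $\exp(n^{1/2+o(1)})$. The variance cap may be exceeded by $\varepsilon$ (Theorem 2.5).
3. For admissible scenarios, fixed $\lambda$ and small fixed $\varepsilon$, some markets require $I\ge c\exp(c\sqrt n)$. If $J=1$, even independent assets can require $I\ge c\exp(cn)$ (Section 3).

Earlier work on (1) identifies weights for which it is a convex program (Steenkamp, 2023), develops local methods (Zhou and Palomar, 2021; Wang et al., 2026), or applies semidefinite hierarchies (Yang et al., 2022). Long-only portfolios are covered by the approximation scheme of de Klerk et al. (2006), whose error is relative to the range of the objective on the simplex.

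The closest results concern maximizing the fourth moment alone, which is known as the $2\to4$ norm problem. Barak et al. (2012) gave a subexponential algorithm for a gap version. Jeronimo et al. (2026) obtain a $(1+\varepsilon)$-approximation for projectors in time $n^{O(\sqrt n/\varepsilon)}$. Barak et al. (2017) reach a similar running time for finding a nearly rank-one matrix in a subspace. On their own problems these algorithms have better logarithmic factors than ours. An investor, however, wants a small fourth moment and trades it against the third. In polynomial time, there are approximations of the $2\to4$ norm within powers of the dimension (Hopkins and Tiegel, 2026) and constant-factor moment certificates for sub-Gaussian laws (Diakonikolas et al., 2024). We know of no earlier subexponential global guarantee for (1) with short sales under (3).

## 2. Models and theories

Throughout, $n\ge3$, $\ell=\log n$ and $0<\varepsilon\le1/2$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $G$ is a standard normal vector. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_{(4)}$ for the operator, Frobenius, trace and Schatten 4-norms. Running times count real arithmetic operations, elementary function evaluations, normal draws and spectral decompositions of polynomial-size matrices.

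We use three standard facts.

**(F1)** For $d\times\tilde d$ matrices $B_s$ (Tropp, 2015, Theorem 4.1.1),
$$\mathbb E\Big\|\sum_sG_sB_s\Big\|\le\sqrt{2\log(d+\tilde d)}\;\max\Big\{\Big\|\sum_sB_sB_s'\Big\|,\Big\|\sum_sB_s'B_s\Big\|\Big\}^{1/2}.$$

**(F2)** If $\mathbb P(z+\sigma G\in E)\ge1/2$, then $\mathbb P(\sigma G\in E)\ge\frac14e^{-|z|^2/\sigma^2}$. This follows from Cauchy–Schwarz, since the likelihood ratio has second moment $e^{|z|^2/\sigma^2}$.

**(F3)** For symmetric $Y$, put $\psi(Y)=\log(1+\operatorname{tr}e^Y)$ and $\rho(Y)=e^Y/(1+\operatorname{tr}e^Y)$. If $|x|\le1$ and $A$ is symmetric with $\|A\|\le1$, then
$$x'Yx\le\psi(Y),\qquad \psi(Y+A)\le\psi(Y)+\operatorname{tr}\rho(Y)(A+A^2).$$
The second inequality follows from Golden–Thompson and $e^A\preceq \mathrm{Id}+A+A^2$.

Latała (2006) uses Gaussian perturbations of this kind to cover images of multilinear maps, and the iteration of (F1) goes back to Haagerup and Pisier (1993). Fact (F3) underlies matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007). For optimization by enumerating a small net, see Brandão and Harrow (2015).

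We begin by writing a fourth moment as a quadratic form whose matrix depends on the portfolio but takes few essentially different values.

**Theorem 2.1.** *Let $X\in\mathbb R^n$ satisfy $T(x):=\mathbb E(x'X)^4\le|x|^4$ for all $x$. There are a symmetric matrix $H(x)$, whose entries are quadratic forms in $x$, and a set $\mathcal H$ of at most $\exp(\sqrt n(\ell/\varepsilon)^C)$ symmetric matrices such that, for $|x|\le1$,*

$$|T(x)-x'H(x)x|\le\varepsilon,\qquad \|H(x)\|\le C\ell^4,\qquad \min_{\hat H\in\mathcal H}\|H(x)-\hat H\|\le\varepsilon .$$

*Given the fourth moments of $X$, both can be constructed in time $\exp(\sqrt n(\ell/\varepsilon)^C)$ with probability at least $0.99$.*

**Proof.** Write $T(u_1,u_2,u_3,u_4)=\mathbb E\prod_a u_a'X$. By Hölder's inequality this has modulus at most one on unit vectors. In particular, $T(x)$ is 4-Lipschitz on the unit ball.

Let $Z$ be the positive square root of $\mathbb E(X\otimes X)(X\otimes X)'$. Then
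$$T(u_1,u_2,u_3,u_4)=\langle Z(u_1\otimes u_2),Z(u_3\otimes u_4)\rangle,\qquad |Z(u\otimes v)|\le|u||v| .$$
By symmetry, the identity holds for every pairing of the four arguments. A division of the arguments of a multilinear form into two groups, such as $13|24$, turns the form into a matrix, called its *flattening*.

*Step 1: a bound on subspaces.* Let $P,\tilde P$ be orthogonal projections of ranks $d,\tilde d$, and let $\bar X$ be an independent copy of $X$. Minkowski's inequality gives $\mathbb E|PX|^4\le d^2$. Conditioning on $X$ then gives $\mathbb E(\bar X'PX)^4\le d^2$. By Cauchy–Schwarz,

$$\|Z(P\otimes\tilde P)\|_{(4)}^4=\mathbb E\big[(\bar X'PX)^2(\bar X'\tilde PX)^2\big]\le d\tilde d. \tag{5}$$

*Step 2: splitting the form.* Restrict $T$ to $F_1\times\dots\times F_4$, where the $F_a$ are subspaces, not necessarily distinct, with $\dim F_a\le d_a$ and $n\ge d_1\ge d_2\ge d_3\ge d_4$. Let $Z_{ij}$ be the restriction of $Z$ to $F_i\otimes F_j$.

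Let $\pi$ be either of the pairings $13|24$ and $14|23$. Write it as $ij|kl$ with $d_id_j\ge d_kd_l$ and $d_k\ge d_l$. Let $Q$ project onto the span of the left singular vectors of $Z_{ij}$ and $Z_{kl}$ whose singular values exceed $n^{1/4}$. By (5), $\operatorname{rank}Q\le2d_id_j/n$. Define

$$S_\pi=\langle QZ(u_i\otimes u_j),QZ(u_k\otimes u_l)\rangle=\sum_s(u_i'A_su_j)(u_k'B_su_l).$$

Here $u_i'A_su_j$ and $u_k'B_su_l$ are the coordinates of the two vectors in an orthonormal basis of the range of $Q$. Thus, for unit vectors,

$$\sum_s(u'A_sv)^2\le1,\qquad\sum_s(u'B_sv)^2\le1. \tag{6}$$

Put $R=T-S_{13|24}-S_{14|23}$. It has modulus at most 3 on unit vectors.

For any matrix $M$ we have $\|QM\|_F^2\le(\operatorname{rank}Q)^{1/2}\|M\|_{(4)}^2$. Hence (5) gives
$$\sum_s\|A_s\|_F^2\le\sqrt{2n}\,\min(d_i,d_j),\qquad \sum_s\|B_s\|_F^2\le\sqrt{2n}\,d_k .$$
By (5) and Hölder's inequality for Schatten norms, each of $T$, $S_{13|24}$ and $S_{14|23}$ has Frobenius norm at most $(d_1d_2d_3d_4)^{1/4}$. Therefore $\|R\|_F^2\le9nd_2\le 9nd_1$.

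We call the following eight positive semidefinite matrices *control matrices*:

- for each $\pi$, the matrices $n^{-1/2}\sum_s A_sA_s'$ on $F_i$, $\;n^{-1/2}\sum_s A_s'A_s$ on $F_j$, and $n^{-1/2}\sum_s B_sB_s'$ on $F_k$;
- the matrices of the quadratic forms $n^{-1}\|R(u,\cdot,\cdot,\cdot)\|_F^2$ on $F_1$ and $n^{-1}\|R(\cdot,u,\cdot,\cdot)\|_F^2$ on $F_2$.

A control matrix on $F_a$ has trace at most $9d_a$.

*Step 3: stability under noise.* Let $\kappa\ge1$. Suppose $\bar F_a\subset F_a$ are subspaces on which every control matrix is at most $\kappa^2$ as a quadratic form. Restrict $R,A_s,B_s$ to these subspaces. Then $\sum A_sA_s'$, $\sum A_s'A_s$ and $\sum B_sB_s'$ have norm at most $\kappa^2\sqrt n$. The flattenings $1|234$ and $2|134$ of $R$ have norm at most $\kappa\sqrt n$. We claim that, for both pairings $\pi$:

(a) the flattening of $R$ along $\pi$ has norm at most $2\kappa^2\sqrt n$;

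(b) inserting unit vectors into the two arguments of $R$ on either side of $\pi$ leaves a matrix of Frobenius norm at most $2\kappa n^{1/4}$.

Let $\bar\pi$ be the other pairing, and write $R=(T-S_\pi)-S_{\bar\pi}$. The first term is
$$\langle(\mathrm{Id}-Q)Z_{ij}(u_i\otimes u_j),\,(\mathrm{Id}-Q)Z_{kl}(u_k\otimes u_l)\rangle .$$
Both operators have norm at most $n^{1/4}$, and both map products of unit vectors into the unit ball. So this term contributes at most $\sqrt n$ to (a) and $n^{1/4}$ to (b).

For the second term, let $A_s,B_s$ be the matrices of $\bar\pi$. Each side of $\pi$ contains one argument of $A_s$ and one of $B_s$. Up to transposition, the flattening of $S_{\bar\pi}$ is therefore $\sum A_s\otimes B_s$ or $\sum A_s'\otimes B_s$. In the first case,
$$\Big\|\sum_s(\mathrm{Id}\otimes B_s)(A_s\otimes \mathrm{Id})\Big\|\le\Big\|\sum_sB_sB_s'\Big\|^{1/2}\Big\|\sum_sA_s'A_s\Big\|^{1/2}\le\kappa^2\sqrt n .$$
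The second case is the same with $A_s'$ in place of $A_s$.

Inserting two unit vectors $u,v$ as in (b) leaves $\sum_sa_sb_s'$, where $a_s$ is $A_su$ or $A_s'u$, and $b_s$ is $B_sv$ or $B_s'v$. We have $\sum|a_s|^2\le\kappa^2\sqrt n$. By (6), the matrix with columns $b_s$ has operator norm at most one. Hence $\|\sum a_sb_s'\|_F\le\kappa n^{1/4}$, and the claim follows.

Now let $|u|,|v|\le1$, and let $\tilde G$ be a standard normal vector independent of $G$. By (F1) and (b),
$$\mathbb E\|R(\cdot,\cdot,G,v)\|+\mathbb E\|R(\cdot,\cdot,u,\tilde G)\|\le C\kappa\sqrt\ell\,n^{1/4}.$$
For $R(\cdot,\cdot,G,\tilde G)$, apply (F1) first in $G$. This produces the flattenings $1|23$ and $2|13$ of $R(\cdot,\cdot,\cdot,\tilde G)$. Applying (F1) to these produces the flattenings $1|234$, $14|23$, $2|134$ and $13|24$ of $R$. All four have been bounded, so
$$\mathbb E\|R(\cdot,\cdot,G,\tilde G)\|\le C\kappa^2\ell\sqrt n .$$
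Finally, put $A(h)=\sum_sh_sA_s$. Then $\|A(h)\|\le|h|$ by (6), and $\mathbb E\|A(G)\|\le C\kappa\sqrt\ell\,n^{1/4}$ by (F1).

Let $\Phi$ be the map $(u,v)\mapsto R(\cdot,\cdot,u,v)$ on the product of two unit balls, or the map $h\mapsto A(h)$ on the unit ball. Given $\delta\in(0,1)$, set $\sigma=c\delta/(\kappa\sqrt\ell\,n^{1/4})$. The estimates above give $\mathbb E\|\Phi(z+\sigma G)-\Phi(z)\|\le\delta/2$ for each such argument $z$. Since $|z|^2\le2$, Markov's inequality and (F2) yield

$$\mathbb P\big(\|\Phi(\sigma G)-\Phi(z)\|\le\delta\big)\ge\tfrac14e^{-2/\sigma^2}. \tag{7}$$

*Step 4: covering all directions.* Put $\gamma=\varepsilon^2/80$. Let $\rho\succeq0$ have trace at most one and eigenvalues $p_1\ge\dots\ge p_n$. For $0\le a\le\log_2n$, let the *level* $E_a$ be spanned by the eigenvectors with indices in $[2^a,2^{a+1})$.

Apply Step 2 to every quadruple of levels, after sorting it, with $2^a$ as the bound on $\dim E_a$. The sum of all control matrices on $E_a$ has trace at most $C\ell^42^a$. Set $\kappa^2=C\ell^4/\gamma$ and remove the eigenvectors of this sum whose eigenvalues exceed $\kappa^2$. This leaves a subspace $\bar E_a$ of codimension at most $\gamma2^a$ in $E_a$. Step 3 applies to every quadruple of these subspaces. The projection $\Pi$ onto $\bigoplus_a\bar E_a$ satisfies

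$$\operatorname{tr}\rho(\mathrm{Id}-\Pi)\le\gamma\sum_a2^ap_{2^a}\le2\gamma. \tag{8}$$

Expand $T(\Pi x)$ over quadruples of levels. If $x_1,\dots,x_4$ are the components of $\Pi x$ in a sorted quadruple, its contribution is
$$x_1'R(\cdot,\cdot,x_3,x_4)x_2+\sum_\pi x_i'A(h)x_j,\qquad h=(x_k'B_sx_l)_s .$$
For $|x|\le1$ we have $|h|\le1$ by (6). Extend these matrices by zero to $\mathbb R^n$ and symmetrize them. Then $T(\Pi x)$ is a sum of at most $C\ell^4$ terms $x'\Phi(z(x))x$. Each matrix $\Phi(z(x))$ is quadratic in $x$, has norm at most 3, and satisfies (7).

Start from $Y_0=0$. Let $\Pi_t$ be the projection built from $\rho(Y_{t-1})$, and put $Y_t=Y_{t-1}+\mathrm{Id}-\Pi_t$. By (F3) and (8), $\psi(Y_t)\le\log(n+1)+4\gamma t$. After $q=\lceil\log(n+1)/\gamma\rceil$ rounds,
$$\frac1q\sum_{t\le q}|x-\Pi_tx|^2=\frac{x'Y_qx}{q}\le5\gamma\qquad(|x|\le1).$$
Thus the average of the $T(\Pi_tx)$ is within $4\sqrt{5\gamma}=\varepsilon$ of $T(x)$. Let $H(x)$ be $1/q$ times the sum of all matrices $\Phi(z(x))$ from all rounds. This proves the first two assertions.

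*Step 5: the set $\mathcal H$.* Take $\delta=c\varepsilon/\ell^4$. In the definition of $H(x)$, replace each $z(x)$ by an independent copy of $\sigma G$. The resulting random matrix $\hat H$ does not depend on $x$. By (7), for every $|x|\le1$,
$$\mathbb P\big(\|\hat H-H(x)\|\le\varepsilon/2\big)\ge p:=\big(\tfrac14e^{-2/\sigma^2}\big)^{Cq\ell^4}\ge\exp\big(-\sqrt n(\ell/\varepsilon)^C\big).$$
The map $H$ is $C\ell^4$-Lipschitz on the unit ball. It is therefore enough to approximate it to within $\varepsilon/2$ on a net of $(C\ell^4/\varepsilon)^n$ points. By a union bound, $Cn\log(C\ell^4/\varepsilon)/p$ independent copies of $\hat H$ do so with probability at least $0.99$. Each copy can be generated in time polynomial in $n$ and $1/\varepsilon$. ■

Call a symmetric matrix of norm at most one a *test*. For a finite set $\mathcal D$ of tests, put
$$\Delta_{\mathcal D}(x,y)=\max_{A\in\mathcal D}|x'Ax-y'Ay| .$$
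We next imitate any vector, on all given tests, by a normal vector whose law comes from a short list.

Fix $\mathcal D$ and $0<\delta\le1/10$, and put $\tau=c\delta^2/\log(100|\mathcal D|)$. For symmetric $Y$, let $V$ be the span of the eigenvectors of $\rho=\rho(Y)$ with eigenvalues above $\tau$. Write $\rho=\rho_V+\rho_\perp$ accordingly. Since $\dim V\le1/\tau$, a grid gives a $\delta$-net $\mathcal N$ of the unit ball of $V$ with at most $(C/\delta)^{1/\tau}$ points. With $\operatorname{sign}0=0$, define
$$\mathcal D(Y)=\mathcal D\cup(-\mathcal D)\cup\{\operatorname{sign}(zz'-\rho_V):z\in\mathcal N\}.$$
A test $A$ is *violated* at $(Y,x)$ if $x'Ax-\operatorname{tr}\rho(Y)A>\delta$. An *update* by $A$ replaces $Y$ with $Y+\delta A/2$. Part (i) below is the familiar mistake bound for learning a density matrix; see Aaronson et al. (2018).

**Lemma 2.2.** *Let $|x|\le1$.*

*(i) Starting from $Y=0$, at most $4\log(n+1)/\delta^2$ successive updates by violated tests are possible.*

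*(ii) If no test in $\mathcal D(Y)$ is violated, then some $z\in\mathcal N$ satisfies $\|zz'-\rho_V\|_1\le3\delta$. For either sign, $\hat x=\pm z+\rho_\perp^{1/2}G$ satisfies $\Delta_{\mathcal D}(\hat x,x)\le5\delta$ with probability at least $0.9$.*

**Proof.** (i) By (F3), each such update raises $x'Yx-\psi(Y)$ by at least $\delta^2/4$. This quantity starts at $-\log(n+1)$ and is never positive.

(ii) Take $z\in\mathcal N$ within $\delta$ of the projection of $x$ on $V$. The test $A=\operatorname{sign}(zz'-\rho_V)$ is supported on $V$, so
$$\|zz'-\rho_V\|_1=z'Az-\operatorname{tr}\rho A\le2\delta+x'Ax-\operatorname{tr}\rho A\le3\delta .$$
It follows that $|\mathbb E\hat x'A\hat x-x'Ax|\le4\delta$ for every $A\in\mathcal D$.

The part of $\hat x'A\hat x$ that is linear in $G$ has variance at most $4\tau$. The matrix of the quadratic part has operator norm at most $\tau$ and squared Frobenius norm at most $\tau$. By the normal tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a deviation above $\delta$ has probability at most $4\exp(-c\delta^2/\tau)$. If the constant in the definition of $\tau$ is small enough, a union bound over $\mathcal D$ finishes the proof. ■

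The next theorem turns $\mathcal H$ into tests. Lemma 2.2 is what makes their weight independent of the dimension.

**Theorem 2.3.** *Under the assumption of Theorem 2.1, there is a set $\mathcal D^*$ of at most $\exp(\sqrt n(\ell/\varepsilon)^C)$ tests such that*
$$|T(x)-T(y)|\le\varepsilon+\frac C\varepsilon\,\Delta_{\mathcal D^*}(x,y)\qquad\text{whenever }|x|^2,|y|^2\le\tfrac12 .$$
*It can be constructed in time $\exp(\sqrt n(\ell/\varepsilon)^C)$ with probability at least $0.99$.*

**Proof.** Let $b=C\ell^4$ exceed the bound on $\|H(x)\|$ by at least one, and discard the members of $\mathcal H$ with norm above $b$. Let $\mathcal D$ consist of:

- the identity;
- the matrices $\hat H/b$ for $\hat H\in\mathcal H$;
- for each pair $\hat H_1,\hat H_2\in\mathcal H$, the matrix of the quadratic form $x\mapsto u'H(x)u/b$, where $u$ is a unit vector with $|u'(\hat H_1-\hat H_2)u|=\|\hat H_1-\hat H_2\|$.

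Let $|x|,|y|\le1$. Approximating $H(x)$ and $H(y)$ from $\mathcal H$ gives
$$|x'H(x)x-y'H(x)y|\le2\varepsilon+b\Delta_{\mathcal D}(x,y),\qquad\|H(x)-H(y)\|\le4\varepsilon+b\Delta_{\mathcal D}(x,y).$$
Hence

$$|T(x)-T(y)|\le8\varepsilon+2b\,\Delta_{\mathcal D}(x,y). \tag{9}$$

It remains to remove the factor $b$. Take $\delta=\varepsilon^2/(10b)$ and form a tree of pairs $(Y,\tilde Y)$ with root $(0,0)$ and depth $\lceil8\log(n+1)/\delta^2\rceil$. At each node put $\rho=\rho(Y)$, $\tilde\rho=\rho(\tilde Y)$ and $A^*=\operatorname{sign}(\rho-\tilde\rho)$. A child is obtained by updating $Y$ by a test in $\mathcal D(Y)\cup\{\pm A^*\}$, or $\tilde Y$ by a test in $\mathcal D(\tilde Y)\cup\{\pm A^*\}$.

Let $\mathcal D^*$ collect the matrices $A^*$ from all nodes. The logarithm of the number of children of a node is at most $C\delta^{-3}\log(100|\mathcal D|)$. So the size of the tree, and the time to build it, obey the stated bound.

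Now let $|x|^2,|y|^2\le1/2$, and write $\Delta=\Delta_{\mathcal D^*}(x,y)$. Descend the tree by following tests violated at $(Y,x)$ or $(\tilde Y,y)$. By Lemma 2.2(i), we reach a node at which none is violated. There,
$$\|\rho-\tilde\rho\|_1=\operatorname{tr}(\rho-\tilde\rho)A^*\le\Delta+2\delta .$$
Take $z,\tilde z$ from Lemma 2.2(ii), with signs chosen so that $z'\tilde z\ge0$. Then
$$e:=\|zz'+\rho_\perp-\tilde z\tilde z'-\tilde\rho_\perp\|_1\le\Delta+8\delta .$$
The matrix $zz'-\tilde z\tilde z'$ has rank at most two and operator norm at most $e+\tau$. Consequently
$$|z-\tilde z|^2\le|z-\tilde z||z+\tilde z|=\|zz'-\tilde z\tilde z'\|_1\le2e+2\tau,\qquad\|\rho_\perp-\tilde\rho_\perp\|_1\le3e+2\tau .$$

Put $\hat x=z+\rho_\perp^{1/2}G$ and $\hat y=\tilde z+\tilde\rho_\perp^{1/2}G$, using the same $G$. The inequality $\|M^{1/2}-\tilde M^{1/2}\|_F^2\le\|M-\tilde M\|_1$ for positive semidefinite matrices (Powers and Størmer, 1970) gives $\mathbb E|\hat x-\hat y|^2\le C(\Delta+\delta)$. By Markov's inequality and Lemma 2.2(ii), some realization satisfies
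$$|\hat x-\hat y|^2\le C(\Delta+\delta),\qquad\Delta_{\mathcal D}(\hat x,x)\le5\delta,\qquad\Delta_{\mathcal D}(\hat y,y)\le5\delta .$$
Both $\hat x$ and $\hat y$ lie in the unit ball, because $\mathrm{Id}\in\mathcal D$. Apply (9) to $(x,\hat x)$ and $(y,\hat y)$, and the Lipschitz bound to $(\hat x,\hat y)$. This gives
$$|T(x)-T(y)|\le C\varepsilon+C\sqrt\Delta\le C\varepsilon+C\Delta/\varepsilon .$$
Rescaling $\varepsilon$ completes the proof. ■

We can now prove the main result. Lipschitz constants on $\mathbb R^4$ refer to the maximum norm, and we put
$$L=\sqrt n\,(K\log n/\varepsilon)^C .$$

**Theorem 2.4.** *Assume (3). There are $I\le e^L$ admissible scenarios, an integer $J\le e^L$ and a weight $1\le\lambda\le(K/\varepsilon)^C$ with the following property. For every 1-Lipschitz $\Psi:\mathbb R^4\to\mathbb R$ there are constants $c_{ij}$ such that*

$$\Big|\Psi(m(w))-\max_{j\le J}\min_{i\le I}\{c_{ij}+\lambda g_i(w)\}\Big|\le\varepsilon\qquad\text{whenever }w'\Sigma w\le1 .$$

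**Proof.** In $\mathbb R^{n+1}$, put
$$x(w)=\tfrac13(1,\Sigma^{1/2}w),\qquad X_t=\tfrac1{2K}(t,\Sigma^{-1/2}r),\qquad t\in\{0,\pm\tfrac12,\pm1\}.$$
By (3), each $X_t$ satisfies the assumption of Theorem 2.1. Also
$$\mathbb E(x(w)'X_t)^4=(6K)^{-4}\,\mathbb E(t+w'r)^4 .$$
These five numbers determine the first four raw moments of $w'r$ by polynomial interpolation in $t$. On $\{w'\Sigma w\le2\}$ they therefore determine $m(w)$, with Lipschitz constant at most $CK^C$. On the same set, $|x(w)|^2\le1/3$.

Apply Theorem 2.3 to the five vectors $X_t$ with accuracy $\varepsilon/(CK^C)$. Let $\mathcal D$ consist of the resulting tests and their negatives. Then, for some $1\le\lambda\le(K/\varepsilon)^C$,

$$\|m(w)-m(v)\|_\infty\le\varepsilon+\lambda\,\Delta_{\mathcal D}(x(w),x(v))\qquad\text{if }w'\Sigma w,\;v'\Sigma v\le2. \tag{10}$$

For the $i$th test, $x(w)'Ax(w)$ equals a constant plus $b_i'\Sigma^{1/2}w+w'\Sigma^{1/2}M_i\Sigma^{1/2}w$, where $|b_i|\le2/9$ and $\|M_i\|\le1/9$. Apart from the constant, this is the score of the admissible scenario
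$$\mu_i=\mu+\Sigma^{1/2}b_i,\qquad\Sigma_i=\Sigma^{1/2}(\mathrm{Id}-M_i)\Sigma^{1/2}.$$
Since $\mathcal D=-\mathcal D$, we have $\min_i\{g_i(w)-g_i(v)\}=-\Delta_{\mathcal D}(x(w),x(v))$.

Set $\delta=\varepsilon/(10\lambda)$. For each $w$ with $w'\Sigma w\le1$, start at $Y=0$ and update by tests in $\mathcal D$ violated at $(Y,x(w))$ until none is left. By Lemma 2.2(i), at most $(|\mathcal D|+1)^{4\log(n+2)/\delta^2}$ terminal matrices occur. Two portfolios with the same terminal matrix have $\Delta_{\mathcal D}\le2\delta$.

Choose one portfolio $w_j$ for each terminal matrix, and put $c_{ij}=\Psi(m(w_j))-\lambda g_i(w_j)$. The $j$th minimum then equals
$$\Psi(m(w_j))-\lambda\,\Delta_{\mathcal D}(x(w),x(w_j)).$$
By (10), this is at most $\Psi(m(w))+\varepsilon$ for every $j$. It is at least $\Psi(m(w))-\varepsilon-4\lambda\delta$ when $w$ and $w_j$ share a terminal matrix. Rescaling $\varepsilon$ and enlarging $C$ completes the proof. ■

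Theorem 2.4 has a direct reading in the setting of Kim et al. (2014). Among portfolios of a given mean and variance, the nominal utility is constant. If the weights sum to one, the intercept $c_{ij}/\lambda$ can be added to every component of $\mu_i$. Each inner minimum in (4) is then an increasing affine function of an objective of the form (2). Before this shift, the scenarios depend only on the market and the accuracy. Preferences enter only through the intercepts.

The square root arises as follows. By (5), the normalized cokurtosis tensor has Frobenius norm at most $n$. Inserting two normal vectors leaves an $n\times n$ matrix whose typical eigenvalue is of order at most $\sqrt n$. Once the exceptional directions are treated separately, that matrix tolerates noise of variance about $n^{-1/2}$ in each coordinate of the portfolio. By (F2), locating a portfolio up to such noise takes about $\exp(\sqrt n)$ trials.

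The same tests yield an algorithm.

**Theorem 2.5.** *Assume (3). Suppose that $K$, the moments of $r$ up to order four, and linear constraints $Bw=b$ are given. A randomized algorithm running in time $e^L$ produces a list of portfolios satisfying $Bv=b$ for which the following holds with probability at least $0.9$. For every $w$ with $Bw=b$ and $w'\Sigma w\le1$, some listed $v$ satisfies $\|m(v)-m(w)\|_\infty\le\varepsilon$.*

*On this event, if such $w$ exist, then for every 1-Lipschitz $\Psi$ some listed portfolio of variance at most $1+\varepsilon$ has value at least*
$$\max\{\Psi(m(w)):Bw=b,\;w'\Sigma w\le1\}-\varepsilon .$$

**Proof.** Construct the tests in (10), which succeeds with probability at least $0.95$. Add the identity and the projection onto the first coordinate. Restrict all tests to the subspace
$$\mathcal L=\{(t,x)\in\mathbb R^{n+1}:B\Sigma^{-1/2}x=tb\},$$
and use Lemma 2.2 in $\mathcal L$ with $\delta=c\varepsilon/\lambda$.

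Enumerate all matrices $Y$ reachable from zero by at most $4\log(n+2)/\delta^2$ updates, each by a test in the current set $\mathcal D(Y)$. For each such $Y$ and each $z\in\mathcal N$, draw $C\log(K/\varepsilon)$ independent copies of $\hat x=z+\rho_\perp^{1/2}G$. Rescale every draw with nonzero first coordinate so that this coordinate is $1/3$. The result is $x(v)$ for a portfolio with $Bv=b$, which we add to the list. The total time is at most $e^L$.

Fix a feasible $w$. By Lemma 2.2, for some enumerated pair $(Y,z)$ each draw satisfies $\Delta_{\mathcal D}(\hat x,x(w))\le5\delta$ with probability at least $0.9$. The squared first coordinate of such a draw is within $5\delta$ of $1/9$. The rescaling factor thus has modulus $1+O(\delta)$, and $\Delta_{\mathcal D}(x(v),x(w))\le C\delta$. The identity test gives $v'\Sigma v\le2$. Hence (10) gives $\|m(v)-m(w)\|_\infty\le2\varepsilon$.

The attainable set $\{m(w)\}\subset\mathbb R^4$ contains an $\varepsilon$-net of at most $(CK^4/\varepsilon)^4$ points. With the stated number of draws, all of them are matched with probability at least $0.99$. Rescaling $\varepsilon$ proves the first assertion, and the second follows from it. ■

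After division by $1+\beta_2+\beta_3+\beta_4$, the objective of (1) is such a function $\Psi$ for any nonnegative weights.

## 3. Analysis of two markets

This section shows that neither the exponent $1/2$ nor the outer maximum in Theorem 2.4 can be dispensed with. Both markets have $\mu=0$ and $\Sigma=\mathrm{Id}$, so every admissible score is 2-Lipschitz on the unit ball.

We use concentration of measure (Ledoux, 2001). A 1-Lipschitz function on the unit sphere of $\mathbb R^d$, or on a product of two such spheres, deviates from its mean by more than $t$ with probability at most $Ce^{-cdt^2}$.

In the first market, each return is the product of two normal factors. Such products also appear in the reductions of Barak et al. (2012).

**Theorem 3.1.** *Let $n=d^2$ and $r_{ab}=\xi_a\zeta_b$, where $\xi,\zeta\in\mathbb R^d$ are independent standard normal vectors. Then (3) holds with $K^4=9$. Suppose that (4), with admissible scenarios, $\lambda\ge1$ and any $J$, is within 1 of $m_4(w)$ for all portfolios of unit variance. Then $I\ge c\exp(c\sqrt n/\lambda^2)$.*

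**Proof.** View a portfolio as a $d\times d$ matrix $W$. Its variance is $\|W\|_F^2$, and
$$m_4(W)=3\,\mathbb E|W\zeta|^4=3\|W\|_F^4+6\operatorname{tr}\big[(W'W)^2\big]\le9\|W\|_F^4 .$$
The assumed representation implies, for portfolios of unit variance,

$$|m_4(W_1)-m_4(W_2)|\le2+\lambda\max_i|g_i(W_1)-g_i(W_2)|. \tag{11}$$

Let $W_1=uv'$ for independent uniform unit vectors $u,v\in\mathbb R^d$. Let $W_2$ be uniform on the unit sphere of $\mathbb R^n$. Then $m_4(W_1)=9$, whereas
$$\mathbb E\operatorname{tr}\big[(W_2'W_2)^2\big]=\frac{2d+1}{d^2+2}.$$
For $d\ge13$, Markov's inequality gives $m_4(W_2)\le5$ with probability at least $1/2$. Smaller $d$ are covered by decreasing $c$.

Both random portfolios have mean zero and second moment matrix $\mathrm{Id}/n$. Hence $g_i(W_1)$ and $g_i(W_2)$ have the same mean. Each deviates from it by more than $1/(2\lambda)$ with probability at most $C\exp(-cd/\lambda^2)$.

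If $I<c\exp(cd/\lambda^2)$, a union bound gives a realization in which no score has such a deviation and $m_4(W_2)\le5$. The left side of (11) is then at least 4 and the right side at most 3, a contradiction. ■

In the second market the assets are independent, and the criterion rewards skewness, penalizes kurtosis, or does both.

**Theorem 3.2.** *Let the returns be independent, with mean zero and values $(1\pm\sqrt5)/2$. Then (3) holds with $K^4=3$. Fix $\theta\in[0,1]$. Suppose that $\min_{i\le I}\{c_i+\lambda g_i(w)\}$, with admissible scenarios and $\lambda\ge1$, is within $1/8$ of*
$$F(w)=\theta\,m_3(w)+(1-\theta)(3-m_4(w))$$
*for all portfolios of unit variance. Then $I\ge c\exp(cn/\lambda^2)$.*

**Proof.** Each return satisfies $r_k^2=r_k+1$, so its second, third and fourth moments are $1$, $1$ and $2$. On the unit sphere,
$$m_3(w)=\sum_kw_k^3,\qquad m_4(w)=3-\sum_kw_k^4 .$$
Thus $F=1$ at each coordinate vector, and $|F(w)|\le\max_k|w_k|$. By decreasing $c$, we may assume that $n\ge64\lambda^2$ and that $n$ is large enough for $F\le1/8$ to hold on half of the sphere.

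Each $q_i=c_i+\lambda g_i$ is at least $7/8$ at every coordinate vector. Its quadratic part has the same average over the coordinate vectors as over the sphere. The two averages of its linear part differ by at most $\lambda/\sqrt n\le1/8$. So the spherical mean of $q_i$ is at least $3/4$, and $\{q_i\le1/4\}$ has measure at most $C\exp(-cn/\lambda^2)$. These $I$ sets must cover half of the sphere, which proves the bound. ■

## 4. Conclusions and future directions

When kurtosis and Sharpe ratios are bounded, mean–variance scenarios can carry the third and fourth moments of all portfolios under a variance cap. At small fixed accuracy, with admissible scenarios and a sufficiently large fixed weight, the number required in the worst such market is $\exp(n^{1/2+o(1)})$. To reach this number one must in general choose among several worst-case criteria. The construction also approximates the nonconvex four-moment problem globally in subexponential time under equality constraints.

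The results are asymptotic. The logarithmic factors are too large for practical use, and no empirical claim is made. The scenarios are built from the first four moments, so the difficulty of estimating those moments remains. The lower bounds concern representations of the form (4), rather than the running time of arbitrary algorithms, and they weaken as $\lambda$ grows.

One direction is to extend Theorem 2.1 beyond the fourth moment. The bound (5) has an analogue in every order, but the splitting in Step 2 would then have to handle many more flattenings at once.

Another concerns inequality constraints. Theorem 2.4 holds on every subset of the variance ellipsoid, whereas the rounding in Theorem 2.5 preserves only equalities exactly. It would be useful to know which position limits still allow a subexponential algorithm.
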